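\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\HH}{\mathscr{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kk}{\underline{k}}

\begin{document}

\title[]{Local stationarity and nonparametric regression for essentially contractive functional autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study time-varying autoregressions in a separable Banach space, with additive noise that has moments of all orders. The autoregression operator is smooth. It is a contraction only up to a bounded finite-dimensional term of arbitrary size, in whose directions the noise has a regular positive density. For nondegenerate Gaussian noise on a Hilbert space or on $C[0,1]$, this covers any smooth contraction plus any bounded smooth operator with uniformly compact derivative. Such processes can be chaotic, and they need not be strongly mixing. We prove that, on a suitable probability space, they are locally stationary of every order. They also have a causal i.i.d.\ representation that is smooth in rescaled time and has geometrically decaying physical dependence. Examples show that compactness cannot be dropped, and that the coupling must in general anticipate the innovations. As an application we obtain a uniform rate for the Nadaraya--Watson estimator with these covariates and sub-Gaussian martingale errors, without mixing or regularity of small ball probabilities.
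\end{abstract}

\maketitle

\section{Introduction}

Curves that are recorded over a long period often follow dynamics that drift. Local stationarity, introduced by Dahlhaus \cite{Da97}, describes such data by comparing them with a stationary process near each point of rescaled time. It was carried over to functional time series by van Delft and Eichler \cite{vaEi18} and by Kurisu \cite{Ku22}, who extended the kernel regression theory of \cite{Ma05,FeVi06,Vo12} to this setting.

The theory in \cite{Ku22} assumes that the covariates are locally stationary and $\alpha$-mixing, and that they are independent of the errors. The example worked out there has finitely many random coefficients. For real-valued series, Vogt \cite{Vo12} showed that the corresponding theory applies to nonlinear autoregressions, which are the natural models for forecasting. This raises a basic question. Which nonlinear \emph{functional} autoregressions are locally stationary, and what dependence structure do they have?

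Two methods are available. The first drives all the processes by the same innovations and uses contraction. We refer to \cite{DaRiWu19} for a general theory, to \cite{vaEi18} for linear functional models, and to \cite{HoKo10} for stationary functional models. Vogt \cite{Vo12} needs the derivative to be small only outside a compact set, and obtains a moment bound of some unspecified positive order. This method has intrinsic limits. Doukhan and Truquet \cite{DoTr26} show that an ergodic autoregression need not have a causal representation in its own innovations, and they relate dependence measures on these innovations to the Lyapunov exponent.

The second method uses the overlap of transition laws. Truquet \cite{Tr19} obtains in this way local approximations in total variation, and also treats kernels that contract a Wasserstein distance. In infinite dimensions, however, the transition laws from different states can be mutually singular. Suzuki and Terada \cite{SuTe26} prove $\beta$-mixing for stationary nonlinear functional autoregressions by assuming that the operator factors through the covariance of the Gaussian noise, which excludes such singularity. For dissipative infinite-dimensional systems, Hairer and Majda \cite{HaMa10} prove that stationary expectations are differentiable in a parameter. Local stationarity asks for more, namely a coupling of the paths.

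This paper treats a class of models in which both methods can fail. We require contraction only modulo a bounded finite-dimensional term, whose size and Lipschitz constant are arbitrary. We assume that the coefficients are smooth, and that the noise is additive, has all moments, and has a regular positive density in these finitely many directions (Assumption \ref{Ass-A}). The results are as follows.
\begin{enumerate}
\item The process is locally stationary of every order. The same construction gives derivative processes, and a causal representation with geometric physical dependence (Theorem \ref{Thm: main}). Properties of this kind are the starting point of the inference theory in \cite{ZhWu09,DaRiWu19}.
\item For nondegenerate Gaussian noise on a space with the approximation property, the finite-dimensional term may be replaced by one with uniformly compact derivative (Proposition \ref{Prop: compact}). Compactness cannot be dropped, the processes need not be $\alpha$-mixing, and non-anticipating couplings cannot prove the theorem (Proposition \ref{Prop: limits}).
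\item With these covariates and sub-Gaussian martingale errors, the Nadaraya--Watson (NW) estimator converges uniformly in time at a small ball rate (Theorem \ref{Thm: NW}). This includes forecasting.
\end{enumerate}
We know of no earlier result of type (1) for a class of infinite-dimensional models that allows both chaos and singular transition laws.

Several ideas in the proof come from elsewhere. The reduction to finitely many modes with fading memory is that of \cite{KuSh00,EMaSi01}. The decomposition of a kernel by memory length, and the resulting regeneration, go back to \cite{Ka90,CoFeFe02}. We transport densities by Moser's flow \cite{Mo65}, and our estimate for the flow is modelled on the cut-width bound for Glauber dynamics \cite{BeKeMoPe05}. What we add is a way to make these devices smooth in rescaled time. The process itself need not regenerate. We extract from it a bounded auxiliary sequence that does, at times that do not depend on the parameter. We then move each block of this sequence as a whole. The cost is polynomial in the length of the block, whereas common innovations can have an exponential cost.

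Section \ref{Sec: setting} introduces the model and the definitions. Section \ref{Sec: Main} states the results, and Section \ref{Sec: conclusion} discusses their scope. The proofs are in the Appendix.

\subsection{Notations}
$\HH$ is a separable Banach space with norm $\|\cdot\|$, and $|\cdot|$ is the maximum norm on $\R^N$. We write $\one=(1,\dots,1)$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. For a random element $S$, $\|S\|_\rho=(E\|S\|^\rho)^{1/\rho}$. For a function $g$ on a cube, $[g]_n$ is the largest supremum norm of its partial derivatives of orders $0,\dots,n$. The constants $c,C>0$ may change from line to line.

\section{Settings}\label{Sec: setting}

\subsection{Model}
Let $M:[0,1]\times\HH\to\HH$, let $\Sigma(u)$, $u\in[0,1]$, be bounded linear operators on $\HH$, and let $\varepsilon$ be a random element of $\HH$. For a sequence $\theta\in[0,1]^{\Z}$, consider
\begin{align}\label{model}
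X_t=M(\theta_t,X_{t-1})+\Sigma(\theta_t)\varepsilon_t,\qquad t\in\Z.
\end{align}
A \emph{solution} is a process $\{X_t\}$ with $\sup_{t\le0}E\|X_t\|<\infty$ that satisfies (\ref{model}) with some innovations $\varepsilon_t$. Each $\varepsilon_t$ must have the law of $\varepsilon$ and be independent of $\{X_s,\varepsilon_s\}_{s<t}$. We write $X_{t,T}$ for a solution with $\theta_t=(0\vee t/T)\wedge1$, and $X_t^{(u)}$ for a solution with $\theta_t\equiv u$.

\subsection{Local stationarity}
The following is Definition 2.1 of \cite{Ku22}, with the moment made explicit.

\begin{definition}\label{def: LS}
An array $\{X_{t,T}\}$ is locally stationary of order $\rho>0$ if for each $u\in[0,1]$ there is a strictly stationary process $\{X_t^{(u)}\}$ such that
\begin{align}\label{LS}
\|X_{t,T}-X_t^{(u)}\|\le\left(\left|\frac tT-u\right|+\frac1T\right)U_{t,T}^{(u)}\quad\text{a.s.},\qquad 1\le t\le T,
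\end{align}
where $\sup_{u,t,T}E[(U_{t,T}^{(u)})^\rho]<\infty$.
\end{definition}

Only one row of the array is ever observed. We therefore regard local stationarity as a property of the laws of the rows, and we are free to choose the probability space. In particular, different processes need not share their innovations.

\subsection{Dependence measure}
We use the physical dependence measure of Wu \cite{Wu05}. Let $\{\omega_t\}_{t\in\Z}$ be i.i.d.\ and let $\mathcal F_t=(\omega_t,\omega_{t-1},\dots)$. If $S_t$ is a function of $\mathcal F_t$, then $S_t^{*n}$ denotes its value after $\omega_{t-n}$ is replaced by an independent copy. The dependence at lag $n$ is measured by $\|S_t-S_t^{*n}\|_\rho$.

\section{Main results}\label{Sec: Main}

\subsection{Local stationarity and causal representation}

\begin{assumption}\label{Ass-A}
There are integers $r,N\ge1$ and a linear map $\Gamma:\R^N\to\HH$ with the following properties.
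\begin{enumerate}
\item[(A1)] $M(u,x)=R(u,x)+\Sigma(u)\Gamma F(u,x)$, where $F:[0,1]\times\HH\to\R^N$ is bounded, and $\|R(u,x)-R(u,x')\|\le\kappa\|x-x'\|$ for some $\kappa\in(0,1)$ and all $u,x,x'$.
\item[(A2)] $R$, $F$ and $\Sigma$ are $r+2$ times continuously Fr\'echet differentiable, and their derivatives are bounded by a polynomial in $\|x\|$.
\item[(A3)] $\varepsilon=\Gamma\xi+\eta$, where $\xi\in\R^N$ and $\eta\in\HH$ are independent and have moments of all orders. The vector $\xi$ has a positive density $q\in C^{r+2}$. For every $b>0$, $\Lambda_b(\xi)$ has moments of all orders, where
\[
\Lambda_b(z)=\sup\left\{\frac{|\partial^\alpha q(z+y)|}{q(z+y')}:\ |y|,|y'|\le b,\ \partial^\alpha\text{ of order at most }r+2\right\}.
\]
\end{enumerate}
\end{assumption}

We call $M$ \emph{essentially contractive} if (A1) holds. Nothing is assumed about the size of $F$ or of its derivative. Condition (A3) holds for Gaussian $\xi$, since then $\Lambda_b(z)\le Ce^{C|z|}$, and also for independent logistic coordinates. The remainder $\eta$ may be discrete or zero. The next proposition gives conditions that are easier to check.

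\begin{proposition}\label{Prop: compact}
Let $\HH$ have the approximation property, as Hilbert spaces, $C[0,1]$ and $c_0$ do. Let $\varepsilon$ be centered Gaussian with support $\HH$, and let each $\Sigma(u)$ be invertible. Suppose that $M=M_0+M_1$, where $M_0$, $M_1$ and $\Sigma$ are as smooth as in (A2), $\sup_{u,x}\|D_xM_0(u,x)\|<1$, and $M_1$ is bounded. Suppose also that $D_xM_1$ is uniformly compact, that is,
\[
\{D_xM_1(u,x)v:\ u\in[0,1],\ x\in\HH,\ \|v\|\le1\}\quad\text{is relatively compact.}
\]
Then Assumption \ref{Ass-A} holds.
\end{proposition}

For example, take $\HH=C[0,1]$, let $\varepsilon$ be a stationary Ornstein--Uhlenbeck process, and let $\Sigma(u)$ be multiplication by a smooth function $\sigma(u,\cdot)>0$. Let
\[
M(u,x)(s)=\int_0^1a_0(u,s,v)x(v)\,dv+\int_0^1a_1(u,s,v)\tanh(x(v))\,dv
\]
with smooth kernels and $\sup_{u,s}\int_0^1|a_0(u,s,v)|dv<1$. By the Arzel\`a--Ascoli theorem, the proposition applies for every $r$, however large $a_1$ is.

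\begin{theorem}\label{Thm: main}
Suppose that Assumption \ref{Ass-A} holds. Then (\ref{model}) has a solution for every $\theta$, and it is unique in law. Moreover, there are i.i.d.\ random elements $\{\omega_t\}$ and measurable maps $G$ and $G_{t,T}$ such that
\[
X_t^{(u)}=G(u,\mathcal F_t),\qquad X_{t,T}=G_{t,T}(\mathcal F_t)
\]
are solutions, and the following statements hold for every $\rho\in[1,\infty)$.
\begin{enumerate}
\item[(i)] There is a stationary process $\{U_t\}$ with $\|U_t\|_\rho<\infty$ such that, almost surely,
\[
\|X_{t,T}-X_t^{(u)}\|\le\left(\left|\frac tT-u\right|+\frac1T\right)U_t\qquad\text{for all }u\in[0,1]\text{ and }1\le t\le T.
\]
\item[(ii)] Almost surely, $u\mapsto X_t^{(u)}$ is $r$ times continuously differentiable. For $0\le i\le r$, $E[\sup_u\|\partial_u^iX_t^{(u)}\|^\rho]<\infty$.
\item[(iii)] There are $c,C>0$, depending on $\rho$, such that for all $n\ge0$ and $0\le i\le r$,
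\[
\sup_{t,T}\|X_{t,T}-X_{t,T}^{*n}\|_\rho+\Big\|\sup_u\big\|\partial_u^iX_t^{(u)}-(\partial_u^iX_t^{(u)})^{*n}\big\|\Big\|_\rho\le Ce^{-cn}.
\]
\end{enumerate}
\end{theorem}

Part (i) gives Definition \ref{def: LS} for all orders at once, with a variable $U_t$ that depends on neither $u$ nor $T$. Part (ii) provides derivative processes of the kind that \cite{DaRiWu19} constructs under contraction. It implies that the local mean and the local autocovariances are $C^r$ functions of $u$. Part (iii) takes the place of mixing.

\begin{remark}
Models with $d$ lags are included if $R$ is a $\kappa$-contraction for the maximum norm on $\HH^d$. Stack the lags and use the norm $\max_{i\le d}\kappa^{(i-1)/d}\|x_i\|$. The stacked map then has contraction constant $\kappa^{1/d}$.
\end{remark}

\subsection{Mixing, compactness and anticipation}
Call a coupling of two solutions \emph{non-anticipating} if both are adapted to a filtration $\{\mathcal G_t\}$ such that each of the two innovations at time $t$ is independent of $\mathcal G_{t-1}$. Every Markovian coupling has this property.

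\begin{proposition}\label{Prop: limits}
Let $\Sigma(u)$ be the identity.
\begin{enumerate}
\item[(a)] For every centered Gaussian $\varepsilon$ with support $\HH=\ell^2$, there is an operator $M$ that satisfies the conditions of Proposition \ref{Prop: compact} and whose solution has $\alpha$-mixing coefficients $\alpha(k)=1/4$ for all $k$.
\item[(b)] On $\HH=c_0$ there are a centered Gaussian $\varepsilon$ with full support and an operator $M$ with the following properties. The operator is bounded, has bounded derivatives of all orders, and is $1$-Lipschitz in $x$. The array $\{X_{t,T}\}$ exists and is unique in law, but it is not locally stationary of any order $\rho>0$.
\item[(c)] Let $\HH=\R$, $M(u,x)=u+8\sin x$ and $\varepsilon\sim N(0,1)$, so that Theorem \ref{Thm: main} applies. No non-anticipating couplings of the rows $\{X_{t,T}\}$ with the stationary solution $\{X_t^{(1/2)}\}$ satisfy (\ref{LS}) at $u=1/2$ with $\rho>1$. If they also use common innovations, they satisfy it for no $\rho>0$.
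\end{enumerate}
\end{proposition}

By (a), the mixing assumption of \cite{Ku22} can fail in our class, even with nondegenerate Gaussian noise. The classical scalar example of a nonmixing autoregression \cite{An84} uses discrete noise.

Part (b) has no finite-dimensional counterpart, because in finite dimensions every bounded operator with bounded derivatives satisfies Proposition \ref{Prop: compact}. It shows that the compactness condition cannot be removed, and that $\kappa<1$ cannot be weakened to $\kappa\le1$ even for bounded $M$.

Part (c) explains the form of the construction. The element $\omega_t$ is not an innovation: it carries information about a random number of future observations.

\subsection{Uniform convergence rates for kernel estimators}
Fix $x\in\HH$, and let $Y_{t,T}$ be real responses with regression function $m$. The NW estimator with bandwidths $h_1$ and $h_2$ is
\[
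\widehat m(u,x)=\frac{\sum_{t=1}^TK_1\big((u-t/T)/h_1\big)K_2\big(\|X_{t,T}-x\|/h_2\big)Y_{t,T}}{\sum_{t=1}^TK_1\big((u-t/T)/h_1\big)K_2\big(\|X_{t,T}-x\|/h_2\big)},
\]
with $0/0=0$.

\begin{assumption}\label{Ass-R}
\begin{enumerate}
\item[(R1)] For each $T$ there is a filtration $\{\mathcal G_t\}$ such that $X_{t,T}$ is $\mathcal G_t$-measurable and $Y_{t,T}$ is $\mathcal G_{t+1}$-measurable. The errors $e_{t,T}=Y_{t,T}-E[Y_{t,T}|\mathcal G_t]$ satisfy $E[\exp(se_{t,T})|\mathcal G_t]\le\exp(\sigma^2s^2/2)$ for a constant $\sigma$ and all $s\in\R$.
\item[(R2)] For some $\beta>0$, all $u$, and whenever $\|X_{t,T}-x\|\le1$,
\[
|E[Y_{t,T}|\mathcal G_t]-m(u,x)|\le C\left(|t/T-u|+1/T+\|X_{t,T}-x\|^\beta\right).
\]
\item[(R3)] $K_1:\R\to[0,1]$ and $K_2:[0,\infty)\to[0,1]$ are Lipschitz, and they are positive exactly on $(-1,1)$ and $[0,1)$, respectively.
\end{enumerate}
\end{assumption}

The errors may influence later covariates. Suppose that Assumption \ref{Ass-A} holds, that $\varepsilon$ is centered Gaussian, and that $l$ is a continuous linear functional. Then (R1) and (R2) hold for $Y_{t,T}=l(X_{t+1,T})$, $m=l\circ M$ and $\beta=1$.

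\begin{theorem}\label{Thm: NW}
Suppose that Assumptions \ref{Ass-A} and \ref{Ass-R} hold. Let $\phi(h)=\inf_uP(\|X_0^{(u)}-x\|\le h)$, fix $a\in(0,1)$, and put $n_T=Th_1\phi(ah_2)$. If $h_1,h_2\to0$, $h_2\ge T^{\delta-1}$ for some $\delta>0$, and $n_T/(\log T)^2\to\infty$, then
\[
\sup_{u\in[0,1]}|\widehat m(u,x)-m(u,x)|=O_p\left(\sqrt{\frac{\log T}{n_T}}+h_1+h_2^\beta\right).
\]
\end{theorem}

For $\beta\le1$, $h_1=h_2$ and $\phi(h)$ of order $h^\tau$, this is the rate in Theorem 3.1 of \cite{Ku22}. We ask for lighter error tails. In return, we need no mixing, no factorization of small ball probabilities and no bound on joint small ball probabilities, and the endpoint $u=1$ is covered. Exponentially small ball probabilities are also allowed. If $\phi(h)\ge\exp(-Ch^{-\tau})$, then taking $h_2$ to be a large multiple of $(\log T)^{-1/\tau}$ and $h_1=h_2^\beta$ gives the rate $(\log T)^{-\beta/\tau}$. For stationary ergodic data, martingale methods were used in place of mixing in \cite{LaLo10}.

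\section{Concluding remarks}\label{Sec: conclusion}

For smooth functional autoregressions with additive noise as in (A3), local stationarity needs contraction only modulo a bounded finite-dimensional term. It does not need mixing.

The boundedness of that term, and the fact that $\Sigma$ does not depend on the state, are both used in Steps 1 and 2 of the proof. We do not treat operators that only satisfy a drift condition, or the conditional heteroscedasticity that \cite{Vo12} allows in the scalar case. Our constants are not explicit, and they deteriorate as $F$ grows.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{Thm: main}}

Constants depend only on the model, on $r$, and on the order of any moment under consideration. Let $I=[0,1]^N$ and $B=\sup|F|$, and put $b=2B+2$ and $z(\zeta,y)=\zeta+b(2y-\one)$.

\medskip
(Step 1) \emph{A bounded variable that carries the drift.} We construct a random vector $\zeta\in\R^N$ and probability densities $\psi(\cdot|\zeta,f)$ on $I$, for $|f|\le B$, with two properties. The law of $\zeta$ does not depend on $f$.
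\begin{enumerate}
\item[(P1)] If $y$ has density $\psi(\cdot|\zeta,f)$ given $\zeta$, then $z(\zeta,y)$ has density $q(\cdot-f)$.
\item[(P2)] $1/\psi$, $\psi$ and the partial derivatives of $\psi$ in $(y,f)$ up to order $r+2$ are bounded by a variable $L(\zeta)$, and $L(\zeta)+|\zeta|$ has all moments.
\end{enumerate}

Take $C^\infty$ probability densities $\chi_0$ and $\chi$ supported in $\{|v|\le1\}$ and $\{|v|\le B+2\}$, with $\chi>0$ on $\{|v|\le B+1\}$. Choose $c_*>0$ such that $c_*\chi_0(v)\le\chi(v-f)$ for all $v$ and all $|f|\le B$. Let $\upsilon$ be the uniform density on $\{|v|\le b\}$. Let $q_*$ be the convolution of $\chi_0$ with $\min_{|y|\le B+1}q(\cdot+y)$. Then $q_*$ is smooth, and
\[
\min_{|y|\le B+2}q(z+y)\le q_*(z)\le q(z-f),\qquad|f|\le B.
\]
Define
\[
j_f(\zeta,v)=q(\zeta+v-f)\chi(v-f)+c_*q_*(\zeta+v)\{\upsilon(v)-\chi_0(v)\}.
\]
This function vanishes for $|v|>b$, and it is at least $c_*q_*(\zeta+v)\upsilon(v)$. Also, $\int j_f(z-v,v)dv=q(z-f)$. Thus $j_f$ is a probability density under which $\zeta+v$ has density $q(\cdot-f)$. Substituting $v+f$ for $v$ in the first term shows that $\int j_f(\zeta,v)dv$ does not depend on $f$.

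Let $\zeta$ have this marginal density, and let $\psi$ be the conditional density of $y$, where $v=b(2y-\one)$. Then (P1) holds. The formula for $j_f$ and its lower bound give the bounds in (P2) with $L(\zeta)=C\Lambda_{2b}(\zeta)$. Under $j_0$, the vector $\zeta$ is within distance $b$ of a vector $\xi$ with density $q$. Hence $\Lambda_{2b}(\zeta)\le\Lambda_{3b}(\xi)$, and (A3) gives the moments.

\medskip
(Step 2) \emph{Reduction to finite memory.} Let $(\zeta_t,\eta_t)$ be i.i.d., with independent components distributed as $\zeta$ and $\eta$. Put $L_t=L(\zeta_t)+|\zeta_t|+\|\eta_t\|\ge1$. For $\theta_t\in[0,1]$ and $y_t\in I$, consider the recursion
\begin{align}\label{rec}
x_t=R(\theta_t,x_{t-1})+w_t,\qquad w_t=\Sigma(\theta_t)\{\Gamma z(\zeta_t,y_t)+\eta_t\}.
\end{align}
Started from $0$ in the remote past, it converges almost surely, uniformly in $(\theta,y)$. We write $x_t$ for the limit. It satisfies $\|x_t\|\le C\sum_{j\ge0}\kappa^jL_{t-j}$.

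For $k\ge0$, let $x_{t-1}^k$ be the value at time $t-1$ of the recursion started from $0$ at time $t-k-1$. Put
\[
\pi_t^k=\psi\big(y_t\,|\,\zeta_t,F(\theta_t,x_{t-1}^k)\big),\qquad\pi_t^\infty=\psi\big(y_t\,|\,\zeta_t,F(\theta_t,x_{t-1})\big).
\]
We regard $\pi_t^k$ as a function of $(\theta_s,y_s)_{t-k\le s\le t}$. Let $\bar L_{t,k}=\max_{t-k\le s\le t}L_s$.

Apply to (\ref{rec}) a partial derivative $\partial^\alpha$ of order between $1$ and $r+2$. Then $\partial^\alpha x_s$ is the sum of $D_xR\,\partial^\alpha x_{s-1}$, of $\partial^\alpha w_s$, and of a bounded number of terms that involve only derivatives of $R$ and lower derivatives of $x_{s-1}$. Since $\|D_xR\|\le\kappa$, induction on the order gives $[x_{t-1}^k]_{r+2}\le C\bar L_{t,k}^C$, with $C$ independent of $k$. Moreover, $\|x_{t-1}^{k+1}-x_{t-1}^k\|\le C\kappa^kL_{t-k-1}$. Hence
\begin{align}\label{pik}
[\pi_t^k]_{r+2}\le C\bar L_{t,k}^C,\qquad[\pi_t^{k+1}-\pi_t^k]_0\le C\bar L_{t,k+1}^C\kappa^k.
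\end{align}
By Lemma \ref{lem: LK}, there is a constant $C_1$ such that
\[
L_t[\pi_t^{k+1}-\pi_t^k]_{r+1}\le C_1\bar L_{t,k+1}^{C_1}\kappa^{k/(r+2)}.
\]

Choose $\mu>1$ such that $\lambda:=\mu^{C_1}\kappa^{1/(r+2)}<1$, and choose $L_*$ with $P(L_t\le L_*)>0$. Define
\[
a_s=\min\{a\in\{0,1,\dots\}:L_s\le L_*\mu^a\},\qquad\kk_t=\max\{a_s:s\le t\le s+a_s\}.
\]
Since $L_s$ has all moments, the tail of $a_s$ decays faster than any exponential. In particular, $\kk_t<\infty$ almost surely. Let $k\ge\kk_t$ and $t-k-1\le s\le t$. Either $a_s\ge t-s$, and then $a_s\le\kk_t$, or $a_s\le t-s-1$. In both cases $a_s\le k$. Therefore
\begin{align}\label{fade}
L_t[\pi_t^{k+1}-\pi_t^k]_{r+1}\le C_2\lambda^k\qquad\text{for all }k\ge\kk_t.
\end{align}

Let $A=2C_2/(1-\lambda)$. Let $n_t$ be i.i.d.\ nonnegative integers, independent of everything else, with $P(n_t\le k)=\gamma_k:=\exp(-A\lambda^k)$. We call $\ee_t=(\zeta_t,\eta_t,n_t)$ the \emph{environment}. Put $k_t=\kk_t\vee n_t$ and
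\[
\pi_t=\pi_t^{\kk_t}\quad\text{if }n_t\le\kk_t,\qquad\pi_t=\frac{\gamma_k\pi_t^k-\gamma_{k-1}\pi_t^{k-1}}{\gamma_k-\gamma_{k-1}}\quad\text{if }n_t=k>\kk_t.
\]
We have $\gamma_k/\gamma_{k-1}-1\ge A(1-\lambda)\lambda^{k-1}$, so (\ref{fade}) gives $[\pi_t-\pi_t^{k_t}]_{r+1}\le1/(2L_t)$. Thus $\pi_t$ is a probability density in $y_t$ that depends on $(\theta_s,y_s)$ only for $t-k_t\le s\le t$. By (P2) and (\ref{pik}),
\begin{align}\label{pi}
(2L_t)^{-1}\le\pi_t\le2L_t,\qquad[\pi_t]_{r+1}\le C\bar L_{t,k_t}^C.
\end{align}
The average of $\pi_t$ over $n_t$ telescopes, and it equals $\lim_k\gamma_k\pi_t^k=\pi_t^\infty$.

\medskip
(Step 3) \emph{Blocks.} Let $d_s=a_s\vee n_s$ and $J_s=[s-d_s,s+d_s]$. The $d_s$ are i.i.d., have an exponential tail, and vanish with positive probability. Call $t_0$ a \emph{cut} if no $J_s$ contains both $t_0-1$ and $t_0$. If $t_0$ is a cut and $t\ge t_0$, then every $J_s$ that contains $t$ lies in $[t_0,\infty)$. Hence $t-k_t\ge t_0$, and $\pi_t$ involves no variable from before time $t_0$.

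Call a word $(\ee_1,\dots,\ee_\ell)$ \emph{closed} if $J_s\subset[1,\ell]$ for $1\le s\le\ell$. Call it a \emph{block} if it is closed and is not a concatenation of two shorter closed words. Every closed word factors uniquely into blocks. Let $\nu$ be the measure on blocks obtained by restricting the product law for each length $\ell\ge1$.

A word of length $n$ is closed with probability
\[
P_n=\prod_{s=1}^nP\big(d_0\le(s-1)\wedge(n-s)\big).
\]
This converges geometrically to $P_\infty=\prod_{j\ge0}P(d_0\le j)^2>0$. By Lemma \ref{lem: renewal}, $\nu$ is a probability measure under which $\ell$ has an exponential tail. Also, $\nu(\ell=1)>0$.

A given time is a cut with probability $P_\infty$, so by ergodicity there are infinitely many cuts in both directions. The times $t$ and $t+n$ are both cuts exactly when the word on $[t,t+n)$ is closed and an independent event of probability $P_\infty$ occurs. Thus, given a cut at $t$, the following blocks are i.i.d.\ with law $\nu$. In other words, the environment is the stationary concatenation of i.i.d.\ $\nu$-blocks.

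For a block, define
\[
W_j=\prod_{t:\ t-k_t\le j\le t}2L_t,\qquad Q=\ell\max_{1\le j\le\ell}W_j.
\]
Note that $L_j\le Q$. We claim that
\begin{align}\label{Q}
Q\text{ has moments of all orders under }\nu.
\end{align}
First consider $W_0$ in the i.i.d.\ environment, and let $a^*=\max\{a_s:|s|\le a_s\}$. If $0\le t\le\kk_t$, then some $s$ satisfies $s\le t\le s+a_s$ and $t\le a_s$. This gives $|s|\le a_s$, and so $t\le a^*$. Hence
\[
W_0\le\prod_{t\ge0:\ n_t\ge t}2L_t\ \times\prod_{0\le t\le a^*}2L_t.
\]
The $p$th moment of the first product is at most $\prod_{t\ge0}\{1+P(n_0\ge t)E(2L_0)^p\}<\infty$. That of the second is at most
\[
\sum_{n\ge0}\{(2n+1)P(a_0=n)\}^{1/2}\{E(2L_0)^{2p}\}^{(n+1)/2}<\infty.
\]
So $W_0$ has all moments. The value of $W_j$ is the same in the whole environment as in the block that contains $j$. Conditioning on a cut at time $1$ and applying the Cauchy--Schwarz inequality, we obtain
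\[
E_\nu\max_jW_j^p\le P_\infty^{-1/2}\sum_{j\ge1}\nu(\ell\ge j)^{1/2}(EW_0^{2p})^{1/2}<\infty.
\]
This proves (\ref{Q}).

\medskip
(Step 4) \emph{Existence and uniqueness.} For a block, let $p(\theta,y)=\prod_{t=1}^\ell\pi_t$. For each $\theta\in[0,1]^\ell$, this is a probability density on $I^\ell$.

Call $\{\ee_t,y_t\}_{t\in\Z}$ a \emph{$\theta$-chain} if $\ee_t$ has its prescribed law and is independent of the past, and if $y_t$ has density $\pi_t$ given the past and $\ee_t$. To construct one, draw the $y_t$ successively by means of auxiliary uniform variables, starting afresh at each cut. Tracing the dependence backwards shows that $y_t$ is a function of the environment and the auxiliary variables up to time $t$, as required.

In any $\theta$-chain, given the whole environment and $\{y_t\}_{t<s}$, the vector $(y_s,\dots,y_{s'})$ has density $\prod_{t=s}^{s'}\pi_t$. Let $s\to-\infty$. It follows that the law of a $\theta$-chain is characterized by the following property:
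\begin{align}\label{law}
\begin{gathered}
\text{the environment is i.i.d., and given it, the restrictions of $y$}\\
\text{to the blocks are independent with densities }p(\theta,\cdot).
\end{gathered}
\end{align}

Every $\theta$-chain yields a solution. Indeed, given the past and $(\zeta_t,\eta_t)$, the variable $y_t$ has density $\pi_t^\infty$. By (P1), $\xi_t=z(\zeta_t,y_t)-F(\theta_t,x_{t-1})$ has density $q$ and is independent of the past and $\eta_t$. By (A1), (\ref{rec}) is then (\ref{model}) with $\varepsilon_t=\Gamma\xi_t+\eta_t$.

Conversely, let $\{X_t\}$ be any solution. We add variables at each time $t$, using independent randomization. Draw $(\xi_t,\eta_t)$ from its conditional law given $\varepsilon_t$. With $f=F(\theta_t,X_{t-1})$, draw $(\zeta_t,y_t)$ from its conditional law in Step 1 given $z(\zeta_t,y_t)=f+\xi_t$. Then $(\zeta_t,\eta_t)$ has its prescribed law and is independent of the past, and $y_t$ has conditional density $\psi(\cdot|\zeta_t,f)$. The process $X$ satisfies (\ref{rec}), so $X_t=x_t$ by the moment condition on solutions. Finally, draw $n_t$ from its posterior law given $y_t$ in the mixture of Step 2. The result is a $\theta$-chain. Hence the law of $X$ is unique.

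\medskip
(Step 5) \emph{Transport within a block.} Fix a block and $v\in\R^\ell$. Let $\dot p$ be the derivative of $p$ with respect to $\theta$ in the direction $v$. Number the scalar coordinates of $y$ in time order as $y^1,\dots,y^{N\ell}$. We construct a $C^r$ vector field $V(\theta,y)$ such that
\begin{align}\label{V}
\dot p+\operatorname{div}_y(pV)=0,\qquad V_i=0\ \text{ if }y^i\in\{0,1\},\qquad[V_i]_r\le C|v|Q^C.
\end{align}

A subscript such as $<i$ or $\ge i$ indicates that all other coordinates of $y$ have been integrated out. Put
\[
D_i=p_{<i}\,\dot p_{\ge i}-p_{\le i}\,\dot p_{>i},\qquad V_i=-\frac1p\int_0^{y^i}D_i,
\]
where the integral is in the $i$th coordinate. The sum of the $D_i$ telescopes to $\dot p-p\int\dot p\,dy=\dot p$. Also,
\[
\int_0^1D_i\,dy^i=p_{<i}\,\dot p_{>i}-p_{<i}\,\dot p_{>i}=0.
\]
This gives the first two properties in (\ref{V}).

For the third, let $y^i$ belong to time $j$, and factor $p=p^-p^0p^+$, where
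\[
p^-=\prod_{t<j}\pi_t,\qquad p^0=\prod_{t:\ t-k_t\le j\le t}\pi_t,\qquad p^+=\prod_{t:\ t-k_t>j}\pi_t.
\]
The factor $p^-$ involves only $\{y_t\}_{t<j}$, and $p^+$ involves only $\{y_t\}_{t>j}$. Each integrates to one in its own variables, as one sees by integrating backwards in time. By (\ref{pi}), $W_j^{-1}\le p^0\le W_j$. Therefore
\[
p_{<i}\vee p_{\le i}\le W_jp^-,\qquad p_{\ge i}\vee p_{>i}\le W_jp^+,\qquad p^-p^+\le W_jp.
\]
A partial derivative of $p$ of order at most $r+1$ is a sum of at most $\ell^{r+1}$ products, in each of which at most $r+1$ factors are differentiated. So (\ref{pi}) gives $|\partial^\alpha p|\le CQ^Cp$, and hence also $|\partial^\alpha(1/p)|\le CQ^C/p$. For derivatives of order at most $r$, it follows that
\[
|\partial^\alpha D_i|\le C|v|Q^Cp^-p^+.
\]
The right side does not depend on $y^i$, so it also bounds the derivatives of $\int_0^{y^i}D_i$. Leibniz's rule and $p^-p^+\le W_jp$ complete the proof of (\ref{V}).

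Let $\theta$ and $\theta+v$ lie in $[0,1]^\ell$. The field $V$ is $C^1$ and tangent to the faces of $I^\ell$. Hence the equation $y'(\tau)=V(\theta+\tau v,y(\tau))$, $0\le\tau\le1$, defines diffeomorphisms of $I^\ell$. By (\ref{V}) and Liouville's formula, they carry $p(\theta,\cdot)$ to $p(\theta+\tau v,\cdot)$.

A \emph{marked block} is a $\nu$-block together with a point $y(0)$ drawn from $p(0,\cdot)$. Let $y(u)$ be the trajectory of this point for $\theta=0$ and $v=\one$. Then $y(u)$ has density $p(u\one,\cdot)$, and the chain rule gives
\begin{align}\label{yu}
\sup_u|\partial_u^iy(u)|\le CQ^C,\qquad1\le i\le r+1.
\end{align}
For a general $\theta\in[0,1]^\ell$, let $y[\theta]$ be obtained from $y(\theta_1)$ by the flow along the segment from $\theta_1\one$ to $\theta$. It has density $p(\theta,\cdot)$. If consecutive entries of $\theta$ differ by at most $1/T$, then $|\theta-\theta_1\one|\le\ell/T$. So (\ref{V}) and (\ref{yu}) give
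\begin{align}\label{ytheta}
|y[\theta]-y(u)|\le CQ^C(|\theta_j-u|+1/T)\qquad\text{for all }j\le\ell\text{ and }u\in[0,1].
\end{align}

\medskip
(Step 6) \emph{The causal construction.} Let $\{\omega_t\}$ be i.i.d.\ marked blocks, with lengths $\ell_t$. Call $t$ \emph{free} if $s+\ell_s\le t$ for all $s<t$. This event has probability $\prod_{j\ge1}\nu(\ell\le j)>0$. The free times form a stationary renewal process with renewal sequence $\prod_{j=1}^n\nu(\ell\le j)$. By Lemma \ref{lem: renewal},
\begin{align}\label{free}
P(\text{a given interval of length $n$ contains no free time})\le Ce^{-cn}.
\end{align}

Every orbit of $s\mapsto s+\ell_s$ that starts before a free time passes through it. Hence the forward orbits of the free times make up a single two-sided orbit $\mathcal T$. For each $s\in\mathcal T$, place the marked block $\omega_s$ on the times $s,\dots,s+\ell_s-1$. The block that covers $t$, and all earlier blocks, are functions of $\mathcal F_t$.

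The event $\{s\in\mathcal T\}$ depends only on $\mathcal F_{s-1}$. Given this event, the blocks from $s$ onwards are i.i.d. The environment so obtained is therefore the stationary concatenation of i.i.d.\ $\nu$-blocks, and by Step 3 it is i.i.d.

Define $X_t^{(u)}$ by (\ref{rec}) with $\theta_t\equiv u$, using $y(u)$ in each block. Define $X_{t,T}$ by (\ref{rec}) with $\theta_t=(0\vee t/T)\wedge1$, using $y[\theta]$ in each block. In both cases (\ref{law}) holds, so these processes are solutions. They are functions of $\mathcal F_t$, and the construction of $X^{(u)}$ commutes with time shifts.

\medskip
(Step 7) \emph{The bounds.} Call a nonnegative process \emph{tame} if it is a fixed function of $\mathcal F_t$ and has all moments. Sums and products of tame processes are tame. If $S_t$ is tame, then so is $\sum_{j\ge0}(1+j)\kappa^jS_{t-j}$. Let $Q_t$ be the value of $Q$ for the block that covers $t$. Summing over the starting time of this block gives $EQ_t^p\le E_\nu[\ell Q^p]$, so $Q_t$ is tame by (\ref{Q}).

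By (\ref{yu}), the derivatives of $w_t$ in $u$ up to order $r+1$ are bounded by $CQ_t^C$. Start (\ref{rec}) from $0$ at any finite time. The induction of Step 2 bounds the derivatives in $u$, up to order $r+1$, by a tame process that depends neither on $u$ nor on the starting time. By Lemma \ref{lem: LK}, the convergence to $X_t^{(u)}$ holds in $C^r[0,1]$. This proves (ii).

For (i), by (A2) and (\ref{ytheta}) there is a tame $S_t$ such that
\[
\|X_{t,T}-X_t^{(u)}\|\le\kappa\|X_{t-1,T}-X_{t-1}^{(u)}\|+(|\theta_t-u|+1/T)S_t.
\]
Iterate, using $|\theta_{t-j}-u|\le|\theta_t-u|+j/T$. This gives (i) with $U_t=\sum_{j\ge0}(1+j)\kappa^jS_{t-j}$.

For (iii), replace $\omega_{t-n}$ by an independent copy. Consider the event that the copy has length at most $n/2$ and that the original sequence has a free time $t_0\in[t-n/2,t-n/4]$. By (\ref{free}), it has probability at least $1-Ce^{-cn}$. On this event $t_0$ is free for both sequences, so the inputs $w_s$ agree for $s\ge t_0$. The two states at time $t$ then differ by at most
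\[
C\sum_{j>n/4}\kappa^j(L_{t-j}+L_{t-j}'),
\]
uniformly in $u$ and $T$, where $L'$ refers to the modified sequence. On the complement, use the moment bounds and the Cauchy--Schwarz inequality. This proves (iii) for the array and for $i=0$. For $1\le i\le r$, apply Lemma \ref{lem: LK} with the tame bounds of order $r+1$, and then H\"older's inequality. \qed

\subsection{Proofs of the other results}

\begin{proof}[Proof of Proposition \ref{Prop: compact}]
The set $\mathcal K$ of vectors $\Sigma(u)^{-1}D_xM_1(u,x)v$ with $\|v\|\le1$ is relatively compact. Given $\delta>0$, the approximation property provides a nonzero finite-rank operator $\Pi$ with $\sup_{y\in\mathcal K}\|y-\Pi y\|<\delta$. The Cameron--Martin space of $\varepsilon$ is dense in $\HH$, because $\varepsilon$ has full support (see \cite{Bo98}). After a small perturbation, we may therefore assume that it contains the range of $\Pi$.

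Let $\Gamma$ map the standard basis of $\R^N$ to a Cameron--Martin orthonormal basis of this range. Then $\varepsilon=\Gamma\xi+\eta$, where $\xi$ is standard normal and $\eta$ is Gaussian and independent of $\xi$. Put
\[
F=\Gamma^{-1}\Pi\Sigma^{-1}M_1,\qquad R=M_0+\Sigma(\mathrm{Id}-\Pi)\Sigma^{-1}M_1.
\]
Then $\|D_xR\|\le\sup\|D_xM_0\|+\delta\sup_u\|\Sigma(u)\|$, which is less than one for small $\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop: limits}]
(a) In the eigenbasis of its covariance, $\varepsilon$ has independent $N(0,\sigma_j^2)$ coordinates with $0<\sigma_j\to0$. Choose unit vectors $v_1,v_2,\dots$ with disjoint supports such that $\sum_jv_{kj}^2/\sigma_j^2=\infty$ for every $k$. The operator $M(x)=\sum_k2^{-k}\tanh(x_k)v_k$ satisfies Proposition \ref{Prop: compact} with $M_0=0$. Write $X_t(j)$ for the $j$th coordinate of the solution. Then
\[
\frac{\sum_{j\le n}v_{kj}X_t(j)/\sigma_j^2}{\sum_{j\le n}v_{kj}^2/\sigma_j^2}-2^{-k}\tanh X_{t-1}(k)
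\]
is centered normal with variance $(\sum_{j\le n}v_{kj}^2/\sigma_j^2)^{-1}\to0$. So $X_{t-1}$, and hence the whole past, is almost surely a function of $X_t$. Since $X_t(1)$ has a continuous law, the past contains an event of probability $1/2$. Thus $\alpha(k)=1/4$ for all $k$.

\medskip
(b) Let the coordinates of $\varepsilon$ be independent $N(0,e^{-2j})$ variables, and let
\[
M(u,x)_j=(1-j^{-4})\sin x_j+uj^{-2},\qquad j\ge1.
\]
This operator has the stated bounds. Each coordinate follows a scalar contraction, so it has a unique solution. Let $x_t$ be the noiseless trajectory of coordinate $j$, with $x_t=0$ for $t\le0$. Then $E|X_{t,T}(j)-x_t|\le j^4e^{-j}$. These bounds are summable in $j$, so the coordinates define a solution in $c_0$.

Take $T=j^8$ and $t=j^3$, and let $j\to\infty$. For $1\le s\le t$ we have $0\le x_s\le s^2/(j^2T)\le j^{-4}$, and therefore
\[
x_s\ge(1-2j^{-4})x_{s-1}+\frac{s}{j^2T}.
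\]
Hence $x_1\le1/T$ and $x_t\ge(1-2/j)j^4/(2T)$. If (\ref{LS}) held at $u=0$ for some $\rho>0$, we would have
\[
TX_1^{(0)}(j)=O_p(1),\qquad TX_t^{(0)}(j)\ge j^4/2-O_p(j^3).
\]
This is impossible, because the two variables have the same law.

\medskip
(c) Suppose that such couplings exist. Fix $n\ge2$ and let $T\to\infty$ through even values. For $0\le j\le n$, put $Z_j=X_{T/2+j}^{(1/2)}$ and $\Delta_j=T(X_{T/2+j,T}-Z_j)$. Let $\xi_j$ and $\xi_j'$ be the innovations of $Z$ and of the array, and put $\delta_j=T(\xi_j'-\xi_j)$. We shift the index of the filtration in the same way. Then $E|\Delta_j|^\rho\le C(1+j)^\rho$, and
\[
\Delta_j=8\cos(Z_{j-1})\Delta_{j-1}+j+\delta_j+o_j,\qquad|o_j|\le16|\Delta_{j-1}|\wedge(4\Delta_{j-1}^2/T).
\]
We claim that there are limiting variables with
\begin{align}\label{tangent}
\bar\Delta_j=8\cos(Z_{j-1})\bar\Delta_{j-1}+j,\qquad E|\bar\Delta_n|^p\le C(1+n)^p,
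\end{align}
where $(Z_0,\bar\Delta_0)$ is independent of $\xi_1,\dots,\xi_n$, and $C$ and $p>0$ do not depend on $n$.

With common innovations, $\delta_j=0$. A subsequential limit in law and Fatou's lemma give (\ref{tangent}) with $p=\rho$.

Now let $\rho>1$, with general innovations. The law of $\Xi=(Z_0,\xi_1,\dots,\xi_n)$ does not depend on $T$. As functions of $\Xi$, the conditional means $E[\Delta_j|\Xi]$ and $E[\delta_j|\Xi]$ are bounded in $L^\rho$. Let $\bar\Delta_j$ and $\bar\delta_j$ be weak limits along a subsequence. Then $\bar\Delta_0$ depends only on $Z_0$. Also, $o_j\to0$ in $L^1$ by uniform integrability.

Let $g$ have bounded first and second derivatives, and let $H$ be a bounded function of the coordinates of $\Xi$ other than $\xi_j$. Then
\[
E[H\{g(\xi_j')-g(\xi_j)\}]=0.
\]
Indeed, $\xi_{j+1},\dots,\xi_n$ are independent of $\mathcal G_j$, and integrating them out turns $H$ into a $\mathcal G_{j-1}$-measurable factor. Multiplying by $T$ and passing to the limit gives $E[Hg'(\xi_j)\bar\delta_j]=0$. Since $g'$ can be any sine or cosine, $\bar\delta_j=0$. This gives (\ref{tangent}) with $p=1$.

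It remains to contradict (\ref{tangent}). Recall that $\log|2\sin(y/2)|=-\sum_{k\ge1}k^{-1}\cos ky$, and that $|\cos y-\cos y'|=2|\sin\frac{y+y'}2\sin\frac{y-y'}2|$. For $\xi\sim N(0,1)$, $y\in\R$ and $|a|\le1$, these identities give
\[
E\log|\cos(y+\xi)-a|\ge-\log2-2\sum_{k\ge1}k^{-1}e^{-k^2/2}>-2.05.
\]
By monotonicity, the bound holds for all real $a$. Put $\gamma=8e^{-2.05}>1$. For $j\ge1$, the variable $\bar\Delta_j$ is determined by $(Z_0,\bar\Delta_0,\xi_1,\dots,\xi_{j-1})$. Conditionally on these variables, Jensen's inequality shows that the mean of $|\bar\Delta_{j+1}|^p$ is at least $\gamma^p|\bar\Delta_j|^p$. If $|\bar\Delta_1|<1/8$, then $|\bar\Delta_2|\ge1$. Thus $E|\bar\Delta_2|^p\ge8^{-p}$, and so $E|\bar\Delta_n|^p\ge8^{-p}\gamma^{p(n-2)}$. This contradicts (\ref{tangent}) for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: NW}]
Put $g_t=K_2(\|X_{t,T}-x\|/h_2)$ and
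\[
D(u)=\sum_{t=1}^TK_1\left(\frac{u-t/T}{h_1}\right)g_t,\qquad S(u)=\sum_{t=1}^TK_1\left(\frac{u-t/T}{h_1}\right)g_te_{t,T}.
\]
For large $T$ we have $n_T\ge1$, so $h_1\ge1/T$ and $\phi(ah_2)\ge1/T$. By (R2), when $D(u)>0$,
\[
|\widehat m(u,x)-m(u,x)|\le|S(u)|/D(u)+C(h_1+h_2^\beta).
\]

(Step 1) We show that $\inf_uD(u)\ge cn_T$ with probability tending to one. This depends only on the law of the covariates, so we may use the version in Theorem \ref{Thm: main}. By part (i), with $\rho>1/\delta$,
\[
Eg_t\ge c\left\{\phi(ah_2)-P\big(U_t>(1-a)Th_2/2\big)\right\}\ge c\phi(ah_2)/2.
\]
Let $\bar g_t=E[g_t|\omega_t,\dots,\omega_{t-n+1}]$, where $n$ is a large multiple of $\log T$. By part (iii),
\[
\|g_t-\bar g_t\|_2\le\sum_{i\ge n}\|g_t-g_t^{*i}\|_2\le Ch_2^{-1}e^{-cn}\le T^{-3}.
\]
Apply Lemma \ref{lem: Chernoff} to $\bar g_t$ on each of the at most $T^2$ intervals in $\{1,\dots,T\}$ with at least $Th_1/4$ points. All the corresponding sums exceed $cn_T$, except with probability $T^2\exp(-cn_T/\log T)\to0$. The set $\{t:|t/T-u|\le h_1/2\}$ is such an interval for every $u$, and $K_1$ is bounded below on $[-1/2,1/2]$. The claim follows.

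(Step 2) The weights in $S(u)$ are $\mathcal G_t$-measurable and lie in $[0,1]$. So (R1) gives
\[
E\exp\{\pm sS(u)-\sigma^2s^2D(u)/2\}\le1.
\]
Take $s=\sqrt{\log T/n_T}$. With probability $1-O(1/T)$,
\[
|S(u)|\le\sigma^2sD(u)/2+5s^{-1}\log T
\]
at all points of a grid of mesh $T^{-4}$. Between grid points, $S$ and $D$ vary by at most $CT^{-4}h_1^{-1}\sum_t(1+|e_{t,T}|)=O_p(T^{-2})$. Together with Step 1, this gives $\sup_u|S(u)|/D(u)=O_p(s)$.
\end{proof}

\section{Technical tools}

The three lemmas below are classical.

\begin{lemma}[Landau--Kolmogorov inequality]\label{lem: LK}
If $g$ is a $C^n$ function from $[0,1]^d$ to a Banach space, then $[g]_{n-1}\le C_n[g]_0^{1/n}[g]_n^{1-1/n}$, where $C_n$ depends only on $n$.
\end{lemma}

The constant does not depend on $d$, because a partial derivative of order at most $n-1$ involves at most $n-1$ variables, and the others can be frozen. The Banach-valued case follows from the scalar case by applying linear functionals.

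\begin{lemma}[Kendall]\label{lem: renewal}
Let $f_n\ge0$, $P_0=1$, and $P_n=\sum_{k=1}^nf_kP_{n-k}$ for $n\ge1$. If $P_n$ converges geometrically to $P_\infty>0$, then $\sum_nf_n=1$ and $f_n$ decays geometrically.
\end{lemma}

\begin{proof}
The function $(1-z)\sum_nP_nz^n$ is analytic on a disc of radius larger than one, and it equals $P_\infty$ at $z=1$. So $\sum_nf_nz^n=1-1/\sum_nP_nz^n$ extends analytically to a neighborhood of $1$, with value $1$ there. By Pringsheim's theorem, its radius of convergence exceeds one.
\end{proof}

\begin{lemma}\label{lem: Chernoff}
Let $S$ be a finite sum of variables $g_t\in[0,1]$ that are independent within each residue class of $t$ modulo $n$. Then $P(S\le ES/2)\le\exp\{-ES/(8n)\}$.
\end{lemma}

\begin{proof}
H\"older's inequality over the $n$ classes gives $Ee^{-sS/n}\le\exp\{-(1-e^{-s})ES/n\}$ for $s>0$. Apply Markov's inequality with $s=\log2$.
\end{proof}

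\end{document}
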